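# Nonconvex Zeroth-Order Stochastic ADMM with Near-Optimal Function Query Complexity under Trimmed Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Gao, Pei and Huang gave a zeroth-order ADMM for linearly constrained nonconvex finite sums with function query complexity $O(nd+d\sqrt n\,\epsilon^{-1})$. Their bound charges every component with the worst smoothness constant and requires a full-rank constraint matrix. We remove the rank condition and determine how the complexity depends on the distribution of smoothness across components. Let $L$ be the smoothness constant of the average loss and $\Delta$ the initial gap. Let $\ell_k$ be the mean-square smoothness constant after the $k$ largest gradient differences are discarded. The discarded components are unknown and may change from point to point. Up to a factor $O(\log^{3/2}(2\min\{n,d\}))$, our method uses
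$$nd+\frac{\Delta}{\epsilon}\max_{0\le k<n}\big(n+(k+1)d\big)\min\Big\{L,\frac{\ell_k}{\sqrt n}\Big\}$$
expected queries, even when the $\ell_k$ are unknown. For small $\epsilon$, every term with $k\ge2$ is necessary for all randomized algorithms, already in polylogarithmic dimension. Consequently, when $d\ge\sqrt n$, the rate $d\sqrt n\,\epsilon^{-1}$ survives if only the $p$-th moment of the gradient differences is controlled for some $p>2/3$. It fails for every $p<2/3$. We also extend the method to the online setting.

## 1 Introduction

Zeroth-order methods optimize a model through its function values, so their cost is measured in function queries. Starting from zeroth-order SGD [3], recursive variance reduction lowered the cost for smooth nonconvex finite sums to $O(nd+d\sqrt n\,\epsilon^{-1})$ [4, 5]. Huang et al. [1], improving on [2], carried this rate over to the problem
$$\min_{x\in\mathbb R^d,\;y_1,\dots,y_m} f(x)+\sum_{j=1}^m\psi_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^mB_jy_j=c. \tag{1}$$
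Here $f=\frac1n\sum_if_i$ (finite-sum) or $f=\mathbb E f(\cdot\,;\xi)$ (online) is smooth and nonconvex, and the $\psi_j$ are convex. They assume uniformly smooth components and a full-rank $A$, and they leave the relaxation of both conditions for future work.

A uniform smoothness constant can be very pessimistic. Consider a rounded version of the attack loss in [1], namely $f_i=h\circ m_i$, where $\|\nabla m_i\|,\|\nabla^2m_i\|\le1$ and $h$ is a hinge rounded on $[0,w]$. Suppose that at each $x$ only $O(wn)$ of the margins $m_i(x)$ lie in $[0,w]$. The worst smoothness constant can be of order $1/w$, and the mean-square constant of order $w^{-1/2}$. The average Hessian norm, however, is $O(1)$. Fixed importance weights cannot exploit this, because the rough components change with $x$.

Function values let us look for these components cheaply. Measuring a gradient difference takes about $2d$ queries, but six queries give a rough estimate of its norm. In the example, our method needs $O(nd+(n+d\sqrt n)\Delta/\epsilon)$ queries for every $w$.

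**Table 1.** Finite-sum query complexity. The quantity $\Lambda$ is defined in (3), and $e(p)=\max\{\frac12,\frac{2-2p}{2-p}\}$.

| Result | Smoothness | Constraint | Function queries |
|---|---|---|---|
| ZO-SAGA-ADMM [2] | uniform | full-rank $A$ | $O(nd+d^{4/3}n^{2/3}\epsilon^{-1})$ |
| ZO-SPIDER-ADMM [1] | uniform | full-rank $A$ | $O(nd+d\sqrt n\,\epsilon^{-1})$ |
| SPIDER or PAGE with finite differences [4–6] | mean-square | none | $O(nd+d\sqrt n\,\ell_0\Delta/\epsilon)$ |
| Theorems 1, 2 and 4 | trimmed | any $A$ | $\tilde\Theta(nd+\Lambda\Delta/\epsilon)$ |
| Corollary 1 | $p$-th moment, $p\ne\frac23$ | any $A$ | $\Theta\big(nd+(n^{\min\{1,1/p\}}+dn^{e(p)})L\Delta/\epsilon\big)$ |

The lower bounds in the table hold under the conditions of Section 4.3. Our **main contributions** are as follows.

1. We propose ZO-TRIM-ADMM, whose query bound does not depend on $A$, $B_j$ or $m$. The bound is never worse in order than the mean-square bound, and it can be smaller by a factor of order $\min\{n,d\}$.
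2. We give a version that adapts to the smoothness of each instance and certifies its output. We also give an online version.
3. We prove a nearly matching lower bound for general trimmed smoothness.
4. We obtain the exact order of the complexity under $p$-th moment smoothness for every $p\in(0,2]$ other than the threshold $p=2/3$.

**Notations.** We write $y=(y_1,\dots,y_m)$, $B=[B_1,\dots,B_m]$, $\psi(y)=\sum_j\psi_j(y_j)$ and $z=(x,y)$. Norms are Euclidean or spectral. In the finite-sum setting, $\xi$ is uniform on $[n]$. The letter $C$ denotes absolute constants that may change between occurrences.

## 2 Related Work

### 2.1 ADMM Methods

The methods of [1, 2] pay for a new gradient estimate at every ADMM sweep, so their query counts inherit the conditioning of the constraint. We instead take inexact proximal steps on a quadratic penalty, in the spirit of [7, 8], and solve each step by ADMM without queries. The inner analysis uses the contraction argument of [9]. These tools are standard.

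### 2.2 Zeroth-Order Methods

Sampling according to known global smoothness constants is studied in [10]. Moment smoothness of order between one and two is studied for stochastic gradient oracles in [11].

Heinrich [12] estimates row norms before allocating samples in mean computation. Wan et al. [13] estimate sample importance from directional differences. Our estimator builds on this idea, on the head–tail decomposition used for heavy hitters [14], and on nested reference points [15].

Our lower bound uses the smooth gates and bounded radial map of Carmon et al. [16]. Hiding a direction across components and adding the costs of successive stages follows Peng et al. [17], who treat gradient oracles. Xia and Yuan [18] prove lower bounds for function values that are joint in dimension and accuracy, under Lipschitz assumptions on the samples. Recursive hard instances appear in [18] and in the fixed-dimension bounds of [19]. To our knowledge, none of these works treats trimmed smoothness.

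## 3 Zeroth-Order ADMM under Trimmed Smoothness

### 3.1 Preliminary

A *pool* $\xi_1,\dots,\xi_n$ consists of all the components in the finite-sum setting, and of $n$ fresh independent samples in the online setting.

**Definition 1.** Numbers $\ell_0\ge\dots\ge\ell_{n-1}>0$ form a *profile* of the loss if the following holds. For all $x,x'$ and $k$, there is an event $\mathcal B$ with $\mathbb P(\xi\in\mathcal B)\le k/n$ such that
$$\mathbb E\big[\|\nabla f(x;\xi)-\nabla f(x';\xi)\|^2\,\mathbf 1\{\xi\notin\mathcal B\}\big]\le\ell_k^2\|x-x'\|^2. \tag{2}$$

For a finite sum, $\mathcal B$ is a set of at most $k$ components, and it may depend on $x$ and $x'$. The number $\ell_0$ is the usual mean-square constant. With $L$ a smoothness constant of $f$, put
$$\kappa_k=\min\{L,\ell_k/\sqrt n\},\qquad \Lambda=\max_{0\le k<n}(n+(k+1)d)\,\kappa_k. \tag{3}$$

Let $k_0=0$ and $k_s=\min\{n,2^{s-1}\lceil n/d\rceil\}$ for $s\ge1$. Let $S$ be the first index with $k_S=n$, so that $S\le2+\log_2\min\{n,d\}$. Define
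$$\Lambda_s=d\,k_{s+1}\kappa_{k_s}\quad(0\le s<S),\qquad \bar\Lambda=\Big(\sum_{s<S}\Lambda_s^{2/3}\Big)^{3/2}.$$
We have $\Lambda_s\le2\Lambda$ and $\Lambda_s\le dk_{s+1}\kappa_0$. Summing, with a geometric series in the second case, gives
$$\bar\Lambda\le2S^{3/2}\Lambda,\qquad \bar\Lambda\le C\min\{ndL,\ d\sqrt n\,\ell_0\}. \tag{4}$$

If $f(\cdot\,;\xi)$ is $\bar L$-smooth, then
$$\Big|\frac{f(x+\mu g;\xi)-f(x;\xi)}{\mu}-\langle\nabla f(x;\xi),g\rangle\Big|\le\frac{\bar L\mu\|g\|^2}{2}.$$
By choosing $\mu$ after $g$, we can compute a directional derivative to any prescribed accuracy with two queries. A gradient takes $d+1$ queries. All accuracies requested below are obtained in this way.

### 3.2 ZO-TRIM-ADMM Algorithm

Given the accuracy $\epsilon$ and a gap bound $\Delta$, set
$$\delta=\sqrt\epsilon/16,\qquad K=\lceil L\Delta/\delta^2\rceil,\qquad\rho=K/L.$$

Algorithm 1 estimates $\nabla f(x)-\nabla f(x')$. It sorts the differences $a_i=\nabla f(x;\xi_i)-\nabla f(x';\xi_i)$ into $S$ size classes and samples each class at its own rate.

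> **Algorithm 1:** $\mathrm{Diff}(x,x';\pi_0,\dots,\pi_{S-1})$
>
> 1. If $x=x'$, return $0$. Otherwise take a pool, and set $r=\|x-x'\|$ and $\tau_s=r\ell_{k_s}\sqrt{n/k_s}$ for $1\le s<S$.
> 2. For each $i$, draw independently $U_i\sim\mathrm{Unif}[0,1]$ and $g_i,g_i'\sim N(0,I_d)$.
> 3. If $U_i\le\max_s\pi_s$, use six queries to compute a score $\zeta_i$ within $\min_s\tau_s$ of $\zeta_i^0=(\langle a_i,g_i\rangle^2+\langle a_i,g_i'\rangle^2)^{1/2}$. Let $s(i)$ be the least $s\le S-2$ with $\zeta_i>2\tau_{s+1}$, or $S-1$ if there is none.
> 4. If also $U_i\le\pi_{s(i)}$, select $i$. Use $2d$ more queries to compute $\tilde a_i$ within $\delta\min_s\pi_s/K$ of $a_i$.
> 5. Return $\frac1n\sum_{i\text{ selected}}\tilde a_i/\pi_{s(i)}$.

For $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$, and let $t^-=t-2^{j(t)}$. A difference that spans $2^j$ iterations uses the rates
$$\pi_{j,s}=\min\{1,(2^j\theta_s)^{3/2}\},\qquad\theta_s=\frac{5\kappa_{k_s}}{w_sL},\qquad w_s=(\Lambda_s/\bar\Lambda)^{1/3}. \tag{5}$$
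Note that $\sum_sw_s^2=1$.

Given a gradient estimate $v^t$, define the convex model
$$q_t(z)=\langle v^t,x\rangle+2L\|z-z^t\|^2+\frac\rho2\|Ax+By-c\|^2,\qquad \bar q_t(y)=\min_xq_t(x,y).$$
Finally, set
$$\chi=\big(1+\|B^\top(4L\rho^{-1}I+AA^\top)^{-1}B\|\big)^{1/2},\qquad\eta=4L\chi,\qquad N=\lceil(\chi+1)\ln(9\chi^3)\rceil.$$

> **Algorithm 2:** ZO-TRIM-ADMM. For $t=0,\dots,K-1$:
>
> 1. If $t=0$, compute $v^0$ within $\delta/K$ of the average gradient of a pool at $x^0$. Otherwise set $v^t=v^{t^-}+\mathrm{Diff}(x^t,x^{t^-};\pi_{j(t),\cdot})$.
> 2. Set $w=y^t-\nabla\bar q_t(y^t)/\eta$, $y=\mathrm{prox}_{\psi/\eta}(w)$ and $u=w-y$.
> 3. Repeat the following ADMM sweep $N$ times:
>    - $(x',y')\leftarrow\arg\min_{x',y'}\ q_t(x',y')+\frac\eta2\|y'-y+u\|^2$;
>    - $y_j\leftarrow\mathrm{prox}_{\psi_j/\eta}(y'_j+u_j)$ for all $j\in[m]$;
>    - $u\leftarrow u+y'-y$.
> 4. Set $y^{t+1}=y$, $x^{t+1}=\arg\min_xq_t(x,y)$ and $\lambda^{t+1}=-\rho(Ax^{t+1}+By^{t+1}-c)$.
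>
> **Output** $(x^t,y^t,\lambda^t)$ with $t$ uniform on $[K]$.

Only step 1 makes function queries.

### 3.3 Online Algorithm

The online method is Algorithm 2 with pool size
$$n=\lceil4(2+\log_2K)\sigma^2/\delta^2\rceil, \tag{6}$$
where $\sigma^2>0$ bounds the gradient variance.

## 4 Theoretical Analysis

We use the stationarity measure of [1]. All proofs are in the appendix.

**Definition 2.** Let $\mathcal L(x,y,\lambda)=f(x)+\psi(y)-\langle\lambda,Ax+By-c\rangle$. A random triple is *$\epsilon$-stationary* if $\mathbb E\,\mathrm{dist}(0,\partial\mathcal L(x,y,\lambda))^2\le\epsilon$, where
$$\partial\mathcal L=\big(\nabla f(x)-A^\top\lambda,\ \ \partial\psi(y)-B^\top\lambda,\ \ c-Ax-By\big).$$

**Assumption 1.** The function $f$ is $L$-smooth, and each $f(\cdot\,;\xi)$ is $\bar L$-smooth for some known finite $\bar L$.

**Assumption 2.** Each $\psi_j$ is proper, closed and convex. The initial point satisfies $Ax^0+By^0=c$ and $f(x^0)+\psi(y^0)-\inf f-\inf\psi\le\Delta$, where $0<\Delta<\infty$.

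**Assumption 3** (online only). For all $x$, $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

The constant $\bar L$ only sets the finite-difference steps and enters no query bound. For a finite sum one may take $\bar L=\sqrt n\,\ell_0$. Finding a feasible initial point requires no function queries. We assume no rank condition and no constraint qualification.

### 4.1 Convergence Analysis of ZO-TRIM-ADMM

**Theorem 1.** Consider the finite-sum problem (1) under Assumptions 1 and 2, with any profile. Algorithm 2 returns an $\epsilon$-stationary point after $KN$ ADMM sweeps. Its expected number of function queries is at most
$$n(d+1)+10^5\,\bar\Lambda\Delta/\epsilon.$$

**Remark 1.** By (4), Theorem 1 recovers the rate of [1] with no logarithmic loss. For the profile $\ell_k=\sqrt nL/(k+1)^2$, it gives $\bar\Lambda=O((n+d)L)$. On this profile, the mean-square bound and the full-gradient bound both have coefficient $ndL$.

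If $A$ has full row rank, then $N$ is bounded independently of $\epsilon$, and there are $O(\epsilon^{-1})$ sweeps. For arbitrary $A$ there are $O(\epsilon^{-3/2}\log\epsilon^{-1})$ sweeps. The count $O(\epsilon^{-1})$ is stated in [1] for full column rank as well. That proof recovers $\lambda$ from $A^\top\lambda$, which requires $\lambda\in\mathrm{range}(A)$.

The profile need not be known.

**Theorem 2.** In the setting of Theorem 1, there is an algorithm whose only parameters are $L,\bar L,\Delta,\epsilon$ and whose output satisfies $\mathrm{dist}(0,\partial\mathcal L)^2\le\epsilon$ almost surely. For every profile of the instance, its expected number of queries is $O(nd+S^{3/2}\Lambda\Delta/\epsilon)$.

### 4.2 Convergence Analysis of the Online Algorithm

**Theorem 3.** Under Assumptions 1–3, with $n$ given by (6), the conclusions of Theorem 1 hold for the online problem (1).

**Remark 2.** Suppose that, for some $p\in(0,2]$ and all $x,x'$,
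$$\big(\mathbb E\|\nabla f(x;\xi)-\nabla f(x';\xi)\|^p\big)^{1/p}\le L\|x-x'\|. \tag{7}$$
Discard the differences larger than $L\|x-x'\|(n/k)^{1/p}$. By Markov's inequality, this gives (2) with $\ell_k=L(n/k)^{1/p-1/2}$ for $k\ge1$. For $p>2/3$, the bound $\kappa_0\le L$ and the summation in Appendix A.5 then give $\tilde O(d\epsilon^{-3/2}+\epsilon^{-2})$ queries, independently of $\bar L$. On uniformly smooth problems, the logarithm in (6) makes our online bound slightly weaker than that of [1].

### 4.3 Lower Bound and the Moment Threshold

The algorithms considered here may choose components and query points adaptively, and they observe exact values.

**Theorem 4.** There is an absolute constant $C$ with the following property. Fix $L,\Delta,\epsilon>0$, a sequence $\ell_0\ge\dots\ge\ell_{n-1}>0$, and an index $2\le k<n$. Suppose that
$$\kappa_k\Delta\ge C\epsilon,\qquad d\ge C\log^2(nL\Delta/\epsilon).$$
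Let a randomized algorithm return an $\epsilon$-stationary point on every finite-sum problem (1) with these parameters. Then on some such problem its expected number of queries is at least
$$C^{-1}\big(nd+(n+(k+1)d)\,\kappa_k\Delta/\epsilon\big).$$
This remains true if we restrict to problems with mean-square constant at most $\ell_k$ in which, for each pair of points, at most $k+1$ gradient differences are nonzero.

**Remark 3.** If $\ell_0=O(\ell_2)$, the best choice of $k$ gives $\Omega(nd+\Lambda\Delta/\epsilon)$. The single algorithm of Theorem 2 is therefore within $O(S^{3/2})$ of optimal for all such profiles at once.

**Corollary 1.** Fix $p\in(0,2]$. Consider finite sums with an $L$-smooth average that satisfy (7) and Assumption 2. Let $n\ge3$, $\epsilon\le L\Delta/(C\sqrt n)$ and $d\ge C\log^2(nL\Delta/\epsilon)$. For $p\ne2/3$, the optimal expected query complexity is
$$\Theta_p\Big(nd+\big(n^{\min\{1,1/p\}}+d\,n^{\max\{\frac12,\frac{2-2p}{2-p}\}}\big)\frac{L\Delta}\epsilon\Big). \tag{8}$$
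For $p=2/3$, the lower bound is unchanged and the upper bound has an extra factor $S^{3/2}$. The upper bounds hold for all $n,d,\epsilon$.

**Remark 4.** For $p>2/3$, the rate $d\sqrt n\,\epsilon^{-1}$ is thus attained once $d\ge n^{\min\{1,1/p\}-1/2}$. For $p<2/3$, the exponent of $n$ exceeds $1/2$ however large $d$ is.

## 5 Conclusions

We extended the finite-sum guarantee of [1] to arbitrary constraint matrices and arbitrary trimmed smoothness, and proved a nearly matching lower bound. Under moment smoothness the bounds match up to constants, except at $p=2/3$. Whether the factor $S^{3/2}$ is needed there, or for general profiles, remains open.

## References

[1] F. Huang, S. Gao, J. Pei, H. Huang. Nonconvex zeroth-order stochastic ADMM methods with lower function query complexity. arXiv:1907.13463.

[2] F. Huang, S. Gao, S. Chen, H. Huang. Zeroth-order stochastic alternating direction method of multipliers for nonconvex nonsmooth optimization. IJCAI, 2019.

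[3] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

[4] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[5] K. Ji, Z. Wang, Y. Zhou, Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. ICML, 2019.

[6] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.

[7] W. Kong, J. G. Melo, R. D. C. Monteiro. Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs. SIAM J. Optim., 2019.

[8] W. Liu, Q. Lin, Y. Xu. A near-optimal method for linearly constrained composite non-convex non-smooth problems. arXiv:2503.22927.

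[9] P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Automat. Control, 2017.

[10] S. Horváth, P. Richtárik. Nonconvex variance reduced optimization with arbitrary sampling. ICML, 2019.

[11] A. Fradin, A. Sadiev, L. Condat, P. Richtárik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713.

[12] S. Heinrich. Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100.

[13] H. Wan, Y. Li, W. Lin, C. Fang. Sample-adaptive zeroth-order post-training. arXiv:2610.12566.

[14] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.

[15] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[16] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

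[17] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[18] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[19] W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

## Appendix A: Supplementary Materials

We treat both settings together by putting $\sigma=0$ in the formulas for finite sums.

### A.1 Analysis of the Gradient Estimator

**Lemma 1.** The output of Algorithm 1 is within $\delta/K$ of a random vector $\hat a$ that satisfies $\mathbb E\hat a=\nabla f(x)-\nabla f(x')$ and
$$\mathbb E\|\hat a-\mathbb E\hat a\|^2\le\frac{6r^2}{n}\sum_{s:\pi_s<1}\frac{\ell_{k_s}^2}{\pi_s}+\frac{4\sigma^2}n.$$
The expected number of queries is at most $12d\sum_sk_{s+1}\pi_s$.

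*Proof.* Assume $r>0$. For every $i$, let $s(i)$ be the class that step 3 would assign. The classes are independent of the $U_i$. Let $\mathcal B_s$ be the event in (2) for $k=k_s$. In expectation, the pool has at most $k_s$ members in $\mathcal B_s$, and the other members have $\sum\|a_i\|^2\le n\ell_{k_s}^2r^2$.

Given $a_i$, the variable $(\zeta_i^0)^2$ is $\|a_i\|^2$ times a chi-square variable with two degrees of freedom. Hence, conditionally on $a_i$,
$$\mathbb P(\zeta_i^0>\tau)\le2\|a_i\|^2/\tau^2,\qquad\|a_i\|^2\,\mathbb P(\zeta_i^0\le\tau)\le\tau^2/2. \tag{9}$$

If $s(i)=s\le S-2$, then $\zeta_i^0>\tau_{s+1}$. Applying the first bound in (9) outside $\mathcal B_{s+1}$ gives
$$\mathbb E\,\#\{i:s(i)=s\}\le k_{s+1}+2n\ell_{k_{s+1}}^2r^2/\tau_{s+1}^2=3k_{s+1}. \tag{10}$$
The bound $3k_{s+1}$ also holds for $s=S-1$, since $k_S=n$.

If $s(i)=s\ge1$, then $\zeta_i^0\le3\tau_s$. Applying the second bound in (9) inside $\mathcal B_s$ gives
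$$\mathbb E\sum_{i:s(i)=s}\|a_i\|^2\le n\ell_{k_s}^2r^2+\tfrac92k_s\tau_s^2\le6n\ell_{k_s}^2r^2. \tag{11}$$
For $s=0$, the final bound follows directly from (2).

Let $\hat a$ be the output with each $\tilde a_i$ replaced by $a_i$. The two vectors differ by at most $\delta/K$. Given the pool and the classes, $\hat a$ has mean $\frac1n\sum_ia_i$ and variance $n^{-2}\sum_i\|a_i\|^2(\pi_{s(i)}^{-1}-1)$. The pool mean is unbiased and has variance at most $4\sigma^2/n$. Together with (11), this proves the claims about $\hat a$.

By (10), the expected cost is at most $6n\max_s\pi_s+6d\sum_sk_{s+1}\pi_s$. Since $n\le dk_{s+1}$ for all $s$, the cost bound follows. ∎

Put $e^t=v^t-\nabla f(x^t)$ and $Z_M=\sum_{t<M}\mathbb E\|z^{t+1}-z^t\|^2$.

**Lemma 2.** For $1\le M\le K$,
$$\sum_{t<M}\mathbb E\|e^t\|^2\le2L^2Z_M+4K\delta^2.$$
Algorithm 2 makes at most $n(d+1)+360(K-1)\bar\Lambda/L$ queries in expectation.

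*Proof.* For $a\ge1$, let $\varepsilon^a$ be the centered vector of Lemma 1 at iteration $a$, conditionally on the past. Let $\varepsilon^0$ be the error of the initial pool mean. These vectors are martingale differences.

The chain $\mathcal C_t=\{t,t^-,(t^-)^-,\dots,0\}$ has at most $\min\{K,2+\log_2K\}$ elements. By telescoping, $e^t$ is within $\delta$ of $\sum_{a\in\mathcal C_t}\varepsilon^a$. Put
$$V_j=\frac6n\sum_{s:\pi_{j,s}<1}\frac{\ell_{k_s}^2}{\pi_{j,s}}.$$
Orthogonality, Lemma 1 and (6) give
$$\mathbb E\|e^t\|^2\le4\delta^2+2\sum_{a\in\mathcal C_t\setminus\{0\}}V_{j(a)}\,\mathbb E\|x^a-x^{a^-}\|^2.$$

An index $a$ with $j(a)=j$ lies in at most $2^j$ chains, and
$$\|x^a-x^{a^-}\|^2\le2^j\sum_{a^-\le t<a}\|x^{t+1}-x^t\|^2.$$
For fixed $j$, the intervals $[a^-,a)$ are disjoint. It therefore suffices to show that $\sum_j4^jV_j\le L^2$.

If $\pi_{j,s}<1$, then $\theta_s<1$. This forces $\kappa_{k_s}<L$, so $\ell_{k_s}^2/n=\kappa_{k_s}^2$. Thus
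$$\sum_j4^jV_j=6\sum_s\frac{\kappa_{k_s}^2}{\theta_s^2}\sum_{j:2^j\theta_s<1}(2^j\theta_s)^{1/2}\le24\sum_s\frac{w_s^2L^2}{25}\le L^2.$$

For the cost, at most $(K-1)/2^j$ iterations have $j(t)=j$. Also,
$$\sum_j2^{-j}\pi_{j,s}=\theta_s\sum_j\min\{(2^j\theta_s)^{-1},(2^j\theta_s)^{1/2}\}\le6\theta_s.$$
By Lemma 1, the iterations $t\ge1$ cost at most
$$72(K-1)\sum_sdk_{s+1}\theta_s=\frac{360(K-1)}{L}\sum_s\frac{\Lambda_s}{w_s}=\frac{360(K-1)\bar\Lambda}{L}.$$
The initial estimate costs $n(d+1)$. ∎

### A.2 Convergence Analysis of Algorithm 2

Let $\Psi(z)=\psi(y)+\frac\rho2\|Ax+By-c\|^2$.

**Lemma 3.** Iteration $t$ produces an explicit $g^{t+1}\in\partial\Psi(z^{t+1})$ such that
$$\|(v^t,0)+4L(z^{t+1}-z^t)+g^{t+1}\|\le L\|z^{t+1}-z^t\|.$$

*Proof.* The Hessian of $\bar q_t$ is $4LI+B^\top(\rho^{-1}I+AA^\top/(4L))^{-1}B$, whose spectrum lies in $[4L,4L\chi^2]$. Hence $R_1=2\,\mathrm{prox}_{\bar q_t/\eta}-I$ is $\frac{\chi-1}{\chi+1}$-Lipschitz. The map $R_2=2\,\mathrm{prox}_{\psi/\eta}-I$ is nonexpansive.

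With $w=y+u$, each sweep preserves the relation $y=\mathrm{prox}_{\psi/\eta}(w)$ and maps $w$ to $\frac12(w+R_1R_2w)$. This map contracts by the factor $\chi/(\chi+1)$. Its fixed point is $w^*=y^*+u^*$, where $y^*$ minimizes $\bar q_t+\psi$ and $u^*=-\nabla\bar q_t(y^*)/\eta$.

Let $D=\|y^t-y^*\|$. Initially $\|w-w^*\|\le\chi D$, so after $N$ sweeps $\|w-w^*\|\le D/(9\chi^2)$. The same bound holds for $\|y-y^*\|$ and $\|u-u^*\|$, because $\mathrm{prox}$ and $I-\mathrm{prox}$ are nonexpansive. Therefore
$$\|\nabla\bar q_t(y)+\eta u\|\le(4L\chi^2+4L\chi)\frac{D}{9\chi^2}\le\frac89LD\le L\|y-y^t\|.$$
Finally, $\eta u\in\partial\psi(y)$ and $\nabla q_t(z^{t+1})=(0,\nabla\bar q_t(y))$. Take $g^{t+1}=(-A^\top\lambda^{t+1},\ \eta u-B^\top\lambda^{t+1})$. ∎

**Proof of Theorems 1 and 3.** Let $\Phi=f+\Psi$ and $\Phi_*=\inf f+\inf\psi$. Write $h_t=\|z^{t+1}-z^t\|$. Smoothness of $f$, convexity of $\Psi$ and Lemma 3 give
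$$\Phi(z^{t+1})-\Phi(z^t)\le\|e^t\|h_t-\tfrac52Lh_t^2\le\frac{\|e^t\|^2}{2L}-2Lh_t^2.$$
This inequality, the bound $\Phi\ge\Phi_*$ and Lemma 1 show by induction that $e^t$ and $h_t$ have finite second moments.

Sum over $t<M$ and apply Lemma 2. Since the initial point is feasible, for each $1\le M\le K$ we get
$$\frac\rho2\mathbb E\|Ax^M+By^M-c\|^2+LZ_M\le\Delta+\frac{2K\delta^2}L\le\frac{3K\delta^2}L.$$
Consequently,
$$\mathbb E\|Ax^M+By^M-c\|^2\le6\delta^2,\qquad L^2Z_K\le3K\delta^2,\qquad\sum_{t<K}\mathbb E\|e^t\|^2\le10K\delta^2.$$

The vector $\mathcal R^t=\big((\nabla f(x^t),0)+g^t,\ c-Ax^t-By^t\big)$ belongs to $\partial\mathcal L(x^t,y^t,\lambda^t)$. By Lemma 3, its first part has norm at most $\|e^{t-1}\|+6Lh_{t-1}$. Hence
$$\frac1K\sum_{t=1}^K\mathbb E\|\mathcal R^t\|^2\le(20+216+6)\delta^2\le\epsilon. \tag{12}$$
The query bound follows from Lemma 2 and $K-1\le256L\Delta/\epsilon$. ∎

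### A.3 Adaptation to an Unknown Profile

**Proof of Theorem 2.** For a guess $\Gamma>0$, define
$$\ell^\Gamma_k=\begin{cases}\bar L,&\text{if }(n+(k+1)d)L\le\Gamma,\\[2pt] \min\Big\{\bar L,\dfrac{\sqrt n\,\Gamma}{n+(k+1)d}\Big\},&\text{otherwise.}\end{cases}$$
This sequence is nonincreasing, and its value in (3) is at most $\Gamma$.

Suppose that $\Gamma\ge\Lambda$ for a true profile $\ell$. In the second case above we must have $\kappa_k<L$, so $\ell_k\le\sqrt n\,\Gamma/(n+(k+1)d)$. Since $\bar L$ always satisfies (2), $\ell^\Gamma$ is then a true profile too.

In round $i=0,1,\dots$, run Algorithm 2 with accuracy $\epsilon/32$ and the sequence $\ell^{\Gamma_i}$, where $\Gamma_i=2^ind\epsilon/(S^{3/2}\Delta)$. Abort the round if it would exceed eight times the query bound of Theorem 1. Otherwise use $n(d+1)$ queries to compute $\|\mathcal R^t\|$ at the output to within $\sqrt\epsilon/4$. Accept if the computed value is at most $3\sqrt\epsilon/4$.

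Every accepted point has $\|\mathcal R^t\|^2\le\epsilon$. By (4), round $i$ costs $O(2^ind)$ queries. Let $i_*$ be the first round with $\Gamma_i\ge\Lambda$. From then on, Markov's inequality shows that a round is aborted with probability at most $1/8$. By (12), it has $\|\mathcal R^t\|^2>\epsilon/4$ with probability at most $1/8$.

Each such round therefore accepts with probability at least $3/4$. The cost only doubles from round to round, so the expected total is $O(2^{i_*}nd)=O(nd+S^{3/2}\Lambda\Delta/\epsilon)$. ∎

### A.4 Proof of the Lower Bound

We first bound the cost of finding one hidden direction. We then build a function that requires many such directions to be found in sequence.

**One hidden direction.** For $1\le q\le n$, fix $q$ disjoint groups of $n'=\lfloor n/q\rfloor$ indices each. A *$(q,d')$-secret* is drawn as follows. Choose one uniform *owner* in each group, independently. Give the owners independent vectors $b_i\sim N(0,I_{d'}/(qd'))$, and set $b_i=0$ for all other indices. The *direction* of the secret is $u=\sum_ib_i\sim N(0,I_{d'}/d')$.

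**Lemma 4.** A player adaptively submits $H$ pairs $(i_h,z_h)$ with $\|z_h\|\le1$ and observes $\langle b_{i_h},z_h\rangle$ after each one. Then
$$\mathbb P\big(\exists h\le H:\ \langle u,z_h\rangle>0.2\big)\le\frac{900H}{n+qd'}+He^{-d'/200}.$$

*Proof.* Fix the player's random seed. Given the owners and the first $h$ answers, the owners' vectors are independent Gaussians with covariances $(I-\Pi_{i,h})/(qd')$. Here $\Pi_{i,h}$ projects onto the span of the vectors submitted with index $i$ so far. The corresponding conditional mean $M_h$ of $u$ is a martingale, and
$$\mathbb E\|M_H\|^2=\frac1{qd'}\,\mathbb E\sum_{i\text{ owner}}\operatorname{rank}\Pi_{i,H}.$$
This is at most $H/(qd')$. It is also at most $1/q$ times the expected number of owners queried.

Until a group's owner is queried, it is uniform among the unqueried members of the group. A query therefore finds a new owner with probability at most $2/n'$, provided its group has received at most $n'/2$ earlier queries. At most $2H/n'$ groups receive more than that. So at most $4H/n'$ owners are queried in expectation. Since $qn'\ge n/2$,
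$$\mathbb E\|M_H\|^2\le H\min\Big\{\frac1{qd'},\frac8n\Big\}\le\frac{9H}{n+qd'}.$$

Doob's inequality bounds $\mathbb P(\max_h\|M_h\|>0.1)$ by the first term in the claim. Conditionally, $\langle u-M_{h-1},z_h\rangle$ is a centered Gaussian with variance at most $1/d'$. It exceeds $0.1$ with probability at most $e^{-d'/200}$. A union bound completes the proof. ∎

**The tree.** Take a complete binary tree with $T=2^J$ leaves, where $J\ge1$. The leaves have level $0$. Number the nodes $1,\dots,2T-1$ in post-order, so that the root is last.

Given a bit at each non-root node, define a *search* that starts at the root. At an internal node it proceeds as follows:

- It tests the left child, and moves there if the bit is $0$.
- Otherwise it tests the right child, and moves there if the bit is $0$.
- Otherwise it stops.

The search also stops on reaching a leaf. A search that stops at $\nu>1$ has tested $\nu-1$ with outcome $1$. Indeed, if $\nu$ is internal, then $\nu-1$ is its right child. If $\nu$ is a leaf, then $\nu-1$ is the left sibling of the last right child entered.

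For each level below the root, reserve two coordinate blocks of $\mathbb R^d$. One is shared by the left children of that level and the other by the right children. A search tests at most one node per block. The two leaf blocks have dimension $d'=\lfloor d/4\rfloor$, and the others have dimension $d''=\lfloor d/(4J)\rfloor$. Remaining coordinates are unused. Write $x_{[\nu]}$ for the block of $\nu$.

Independently, give each leaf a $(q,d')$-secret $(b_{\nu,i})_i$ with direction $u_\nu$. Give each other non-root node the secret $u_\nu\sim N(0,I/d'')$. Call the draw *regular* if $3/4\le\|u_\nu\|\le2$ for all these nodes and $\sum_i\|b_{\nu,i}\|^2\le4$ for all leaves.

For a node of level $j$, put $R_\nu=R_j=(3/2)^j$ and
$$\alpha_\nu(x)=\langle u_\nu,\phi(x_{[\nu]}/R_\nu)\rangle,\qquad\phi(z)=z/\sqrt{1+\|z\|^2}.$$

**The function.** Fix three smooth monotone functions on $\mathbb R$:

- $\beta_0$ equals $1$ up to $0.25$ and equals $0$ from $0.29$ on.
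- $\beta_1$ equals $0$ up to $0.31$ and equals $1$ from $0.35$ on.
- $\gamma$ equals $0$ up to $0.2$ and equals a constant $\bar\gamma$ from $0.4$ on. On $[0.25,0.35]$ it satisfies $\gamma'\ge1+3\bar\beta$, where $\bar\beta=\max\{\|\beta_0'\|_\infty,\|\beta_1'\|_\infty\}$.

Let $D_0=0$ and $D_j=2(D_{j-1}+\bar\gamma R_{j-1})$, so that $D_j\le4\bar\gamma2^j$. For a non-root node of level $j$, put
$$\varphi_\nu=D_j(1-\beta_0(\alpha_\nu))+R_j\gamma(\alpha_\nu).$$
Set $W_\nu=0$ at the leaves. For a node with left child $\nu_0$ and right child $\nu_1$, set
$$W_\nu=\varphi_{\nu_0}+\beta_0(\alpha_{\nu_0})W_{\nu_0}+\beta_1(\alpha_{\nu_0})\big[\varphi_{\nu_1}+\beta_0(\alpha_{\nu_1})W_{\nu_1}\big]. \tag{13}$$
By induction, $0\le W_\nu\le D_j$ at level $j$.

A unique list of earlier tests $\nu'$ and outcomes $\omega$ leads the search to test $\nu$. Let $G_\nu$ be the product of $\beta_\omega(\alpha_{\nu'})$ over this list. Define $P_\nu$ in the same way from the list that makes the search stop at $\nu$. Expanding (13) gives $W_{\rm root}=\sum_{\nu\ne\rm root} G_\nu\varphi_\nu$. Define
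$$F=-W_{\rm root}-\sum_{\nu\ne\rm root}R_\nu P_\nu\alpha_\nu+\frac12\sum_{\text{blocks }b}(\|x_b\|-R_b)_+^2,$$
where $R_b$ is the radius for the level of block $b$.

Let $F^0=F+\sum_{\nu\text{ leaf}}P_\nu\alpha_\nu$, which is $F$ with the leaf terms of its middle sum removed. The components are
$$F_i=\frac nq\,\mathbf 1\{i\le q\}\,F^0-n\sum_{\nu\text{ leaf}}P_\nu\,\langle b_{\nu,i},\phi(x_{[\nu]})\rangle. \tag{14}$$
Their average is $F$.

**Lemma 5.** There is an absolute constant $C_1\ge1$ such that every regular draw has the following properties.

(a) $F$ is $C_1$-smooth, and $F(0)-\inf F\le C_1T$.

(b) The components have mean-square constant at most $C_1\sqrt n$. For each pair of points, at most $3q$ gradient differences are nonzero.

(c) If $\alpha_{2T-2}(x)\le0.2$, then $\|\nabla F(x)\|\ge1/25$.

*Proof.* Fix $x$, and run the search with the bits $\mathbf 1\{\alpha_\nu(x)>0.3\}$. Near $x$, the factor $G_\nu$ vanishes unless $\nu$ is tested, and $P_\nu$ vanishes unless the search stops at $\nu$.

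(a) For $r=1,2$, the $r$-th derivative of $\alpha_\nu$ has norm at most $CR_\nu^{-r}$. For a node of level $j$, the products $G_\nu$ and $P_\nu$ have factors in $[0,1]$. There are at most two factors per level, all from levels at least $j-1$. The product rule and geometric summation bound their $r$-th derivatives by $CR_j^{-r}$.

Thus $G_\nu\varphi_\nu$ has Hessian norm at most $C2^j/R_j^2=C(8/9)^j$. At most two such terms per level are nonzero near $x$. The single surviving term $R_\nu P_\nu\alpha_\nu$ has Hessian norm at most $C$. The last sum in $F$ is half the squared distance to a convex set, so it is $1$-smooth. Hence $F$ and $F^0$ are $C$-smooth. Moreover, $F(0)=0$ and $F\ge-D_J-2R_J\ge-CT$.

(b) The first term of (14) has mean-square constant at most $C\sqrt{n/q}$. At each point, the second term involves at most one leaf $\nu$ and has Hessian norm at most $Cn\|b_{\nu,i}\|$. The mean square of these norms over $i$ is at most $Cn$. Integrating along segments proves the first claim.

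For the second claim, $\nabla F_i(x)=0$ unless $i\le q$ or $i$ is an owner of the leaf where the search stops. Two points therefore involve at most $3q$ components.

(c) Since $\alpha_{2T-2}\le0.2$, the search does not stop at the root. If some tested node has $\alpha_\nu\in(0.25,0.35)$, let $\nu$ be the first such node. Otherwise let $\nu$ be the stopping node. In both cases $\nu$ is tested, $G_\nu=1$ and $\alpha_\nu\le0.35$.

Near $x$, the function $V=W_{\rm root}+\sum_{\nu'} R_{\nu'}P_{\nu'}\alpha_{\nu'}$ involves only tested nodes. It therefore depends on $x_{[\nu]}$ only through $\alpha_\nu$. We claim that $\partial V/\partial\alpha_\nu\ge R_\nu$.

Let $j$ be the level of $\nu$. By (13), for some $X\ge0$,
$$\frac{\partial W_{\rm root}}{\partial\alpha_\nu}=R_\nu\gamma'(\alpha_\nu)-\beta_0'(\alpha_\nu)(D_j-W_\nu)+\beta_1'(\alpha_\nu)X\ge R_\nu\gamma'(\alpha_\nu).$$
In the first case, the stopping node has level at most $j+1$. Its term in $V$ contributes at least $-3\bar\beta R_\nu$, so the claim follows from the choice of $\gamma$. In the second case, $P_\nu=1$ and $\beta_0'(\alpha_\nu)=0$, so that term contributes $R_\nu$. This proves the claim.

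Write $z=x_{[\nu]}/R_\nu$ and $r=\|z\|$. The gradient of $F$ in this block is
$$R_\nu(r-1)_+\,z/r-\vartheta\,\nabla\phi(z)u_\nu\qquad\text{for some }\vartheta\ge1,$$
where the first term is zero for $r\le1$. The matrix $\nabla\phi(z)$ has radial eigenvalue $(1+r^2)^{-3/2}$ and tangential eigenvalue $(1+r^2)^{-1/2}$. For $r\le1$, the gradient therefore has norm at least $\frac34\,2^{-3/2}$.

For $r>1$, we have $\langle u_\nu,z/r\rangle\le0.35\sqrt2\le\|u_\nu\|/\sqrt2$. So $u_\nu$ makes an angle of at least $45^\circ$ with $z$. The same holds for $\nabla\phi(z)u_\nu$, because the radial eigenvalue is the smaller one. The gradient norm is then at least
$$2^{-1/2}\max\{r-1,\ \tfrac34(1+r^2)^{-3/2}\}\ge1/25.\qquad∎$$

**Lemma 6.** Let $d\ge C\log^2(nT)$ with $C$ large, and let $H=\lfloor(n+qd')/10^5\rfloor$. The draw is regular with probability at least $0.99$. For any algorithm that makes fewer than $TH/2$ queries to (14), the probability that the draw is regular and the output satisfies $\|\nabla F\|<1/25$ is at most $0.03$.

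*Proof.* The condition on $d$ makes $d''$ at least a large constant times $\log(ndT)$. Regularity then follows from chi-square concentration and a union bound. The same condition makes the bound in Lemma 4 at most $0.01$.

Fix the algorithm's seed, and treat its output as one last query. We run the algorithm against a simulator that keeps a current node $\nu$, initially $1$. When $(i,x)$ is submitted, the simulator acts as follows.

- If $\alpha_\nu(x)>0.2$, it advances to $\nu+1$ and resubmits the same query. It halts on reaching the root.
- Otherwise it evaluates (14) as if $\beta_0=1$ and $\beta_1=\gamma=0$ at all nodes $\nu'\ge\nu$, and returns the result.

In the second case every $P_{\nu'}$ with $\nu'>\nu$ evaluates to zero, because it contains the factor $\beta_1(\alpha_{\nu'-1})$. The answer therefore uses no secret of a node after $\nu$. If $\nu$ is a leaf, the answer uses its secret only through $\langle b_{\nu,i},\phi(x_{[\nu]})\rangle$.

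Call it a *violation* if some submission has $\alpha_{\nu'}>0.2$ at a node $\nu'$ after the current one. The history up to that submission is determined by the secrets before $\nu'$. A given submission and node thus cause a violation with probability at most $e^{-d''/50}$. There are at most $TH+3T$ submissions and $2T$ nodes, so a violation has probability at most $0.01$.

Call a leaf *fast* if the simulator passes it within $H$ submissions of arriving there. Condition on the earlier secrets. Until the simulator passes the leaf, the submissions follow a strategy for the game of Lemma 4. Each leaf is therefore fast with probability at most $0.01$.

To reach the root with fewer than $TH/2$ answered queries, more than $T/2$ leaves must be fast. By Markov's inequality, this has probability at most $0.02$.

Outside these two events, all simulated answers are correct and the output satisfies $\alpha_{2T-2}\le0.2$. Lemma 5(c) completes the proof. ∎

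**Proof of Theorem 4.** Take $m=1$, $A=I$, $B=-I$, $c=0$, $\psi=0$ and $z^0=0$. Then
$$\mathrm{dist}(0,\partial\mathcal L)^2\ge\|\nabla f(x)-\lambda\|^2+\|\lambda\|^2\ge\tfrac12\|\nabla f(x)\|^2.$$
Suppose the algorithm makes at most $Q$ queries in expectation on every problem in the restricted class. By Markov's inequality, on each such problem it outputs a point with $\|\nabla f\|<4\sqrt\epsilon$ within $4Q$ queries, with probability at least $5/8$. Truncate it at $4Q$ queries, and define it arbitrarily on transcripts that cannot arise from the class.

Put $q=\lfloor(k+1)/3\rfloor$, $\varsigma=100\sqrt\epsilon$ and $\kappa=\kappa_k/C_1$. Let $T$ be the largest power of two not exceeding $\kappa\Delta/(C_1\varsigma^2)$. The hypotheses give $2\le T\le L\Delta/\epsilon$. Set
$$f_i(x)=\frac{\varsigma^2}\kappa\,F_i(\kappa x/\varsigma). \tag{15}$$

By Lemma 5, for a regular draw the average $f$ is $L$-smooth and has gap at most $\Delta$. The mean-square constant is at most $\ell_k$, and at most $k+1$ gradient differences are nonzero. So (2) holds with no trimming for indices up to $k$. For larger indices, trimming removes every nonzero difference. The problem therefore lies in the restricted class.

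The condition $\|\nabla f\|<4\sqrt\epsilon$ is equivalent to $\|\nabla F\|<1/25$ at the rescaled point. Since $0.99\cdot\frac58>0.03$, Lemma 6 forces $4Q\ge TH/2$. Thus
$$Q\ge C^{-1}(n+(k+1)d)\,\kappa_k\Delta/\epsilon.$$

For the term $nd$, draw one $(n,d)$-secret and apply the scaling (15) to
$$F_i(x)=\tfrac n2\,\mathbf 1\{i=1\}\,\|x\|^2-n\langle b_i,x\rangle.$$
With probability at least $0.99$ we have $3/4\le\|u\|\le2$. The scaled problem then lies in the restricted class, and $\nabla F(x)=x-u$.

Each query can be answered from the single observation $\langle b_i,x/\|x\|\rangle$, and a query at $0$ needs none. An output with $\|x-u\|<1/25$ has $\langle u,x/\|x\|\rangle>0.2$. Lemma 4, with the output as the last submission, gives $Q\ge nd/C$. Averaging the two lower bounds proves the theorem. ∎

### A.5 Moment Smoothness

**Proof of Corollary 1.** Order the norms of the gradient differences as $a_1\ge\dots\ge a_n$, and let $r=\|x-x'\|$. By (7), $\sum_ia_i^p\le n(Lr)^p$, so $a_{k+1}\le Lr\,(n/(k+1))^{1/p}$. Stechkin's estimate $\sum_{i>k}a_i^2\le a_{k+1}^{2-p}\sum_ia_i^p$ then shows that
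$$\ell_k=L\Big(\frac n{k+1}\Big)^{1/p-1/2}$$
is a profile. For this profile, $\Lambda_0\le L(n^{\min\{1,1/p\}}+d)$ and
$$\Lambda_s\le2dL\min\{k_s,\ n^{1/p-1}k_s^{3/2-1/p}\}\qquad(1\le s<S).$$
The $k_s$ double with $s$, and there are three cases.

- If $p>2/3$, the second entry of the minimum grows geometrically and is at most $\sqrt n$.
- If $p<2/3$, the minimum is at most $k_*=n^{(2-2p)/(2-p)}$, and it decays geometrically as $k_s$ moves away from $k_*$.
- If $p=2/3$, the second entry equals $\sqrt n$ for every $s$.

Summing the $2/3$ powers and applying Theorem 1 gives the upper bounds.

Conversely, suppose that at most $k+1$ differences are nonzero and that the mean-square constant is at most $\ell_k$. Hölder's inequality gives
$$\Big(\frac1n\sum_ia_i^p\Big)^{1/p}\le\Big(\frac{k+1}n\Big)^{1/p-1/2}\ell_kr=Lr.$$
So the restricted class of Theorem 4 satisfies (7). Also $\kappa_k\ge L/\sqrt n$ for every $k$, so the accuracy condition of that theorem holds.

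Apply Theorem 4 with $k=2$, with $k=n-1$, and, when $p<2/3$, with $k+1=\max\{3,\lfloor k_*\rfloor\}$. Up to constants depending on $p$, the resulting coefficients of $L\Delta/\epsilon$ are at least $n^{\min\{1,1/p\}}$, $d\sqrt n$ and $dk_*$, respectively. This proves the lower bound in (8). ∎
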